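\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,a4wide}

\begin{document}

\begin{center}
{\Large \textbf{On the exact width of shallow feedforward neural networks with inputs from a topological space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} Ismailov proved a universal approximation theorem for shallow networks that read a point of a topological space through a fixed family of functions. The number of neurons in his theorem depends on the target and on the accuracy. For generic finite families and every continuous activation function, we decide whether this dependence can be removed, and we find the least number of neurons. On a compact metric space or manifold of dimension $d\geq1$ it equals $2d\kappa_1+\kappa_0$, where $\kappa_0$ and $\kappa_1$ are oscillation indices of the activation function. We also obtain width bounds for arbitrary topological spaces and for vector outputs. As an application, we prove an approximative Kolmogorov superposition theorem in which the outer function is the sine and a single integer depends on the target.

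\bigskip

\textit{Mathematics Subject Classifications:} 41A30, 41A65, 54F45, 68T07

\smallskip

\textit{Keywords:} feedforward neural network, universal approximation theorem, minimal width, covering dimension, neighborly polytope, Kolmogorov's superposition theorem

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A feedforward neural network with one hidden layer computes a function
\begin{equation*}
\sum_{j=1}^{r}c_j\sigma(\mathbf{w}^j\cdot\mathbf{x}-\theta_j),\qquad \mathbf{x}\in\mathbb{R}^d. \tag{1.1}
\end{equation*}
Here $\sigma$ is the \textit{activation function}, and the number $r$ of hidden neurons is the \textit{width}. If $\sigma$ is continuous and $r$ is unrestricted, these functions are dense in $C(\mathbb{R}^d)$ precisely when $\sigma$ is not a polynomial \cite{Leshno}.

Ismailov \cite{Ism1} replaced $\mathbb{R}^d$ by a topological space $X$, and the linear functionals in (1.1) by a \textit{basic family} $\mathcal{A}(X)\subset C(X)$. We call its members \textit{features}. The resulting networks (TFNNs) have the form
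\begin{equation*}
c_0+\sum_{j=1}^{r}c_j\sigma(w_jv_j(x)-\theta_j),\qquad v_j\in\mathcal{A}(X). \tag{1.2}
\end{equation*}
Several neurons may read the same feature. We allow an output bias $c_0$; in the convention of \cite{Ism1} it would cost one more neuron, with zero weight. The family $\mathcal{A}(X)$ has the \textit{$D$-property} if the compositions $u\circ v$, where $u\in C(\mathbb{R})$ and $v\in\mathcal{A}(X)$, span a dense subspace of $C(X)$. The main theorem of \cite{Ism1} states that the networks (1.2) are then dense in $C(X)$, provided that univariate networks with activation $\sigma$ are dense.

That theorem gives no control of $r$. Our purpose is to find out when one value of $r$ serves all targets, all compact sets and all accuracies, and to compute the least such value. For generic finite basic families we answer both questions for every continuous $\sigma$.

\textbf{Related literature:} The theorem of \cite{Ism1} was extended in \cite{Ism2} to outputs in $\mathbb{R}^s$, by treating the coordinates separately. The same paper obtains bounded width for networks of unbounded depth. Density theorems with infinite-dimensional outputs appear in \cite{Ism3,Saini,Zap}.

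Universal networks of fixed size go back to Maiorov and Pinkus \cite{MP}, who encoded a dense sequence of functions in the activation function; see also \cite{GI}. Elementary activation functions were used in \cite{Yar1,SYZ}, at the price of several hidden layers. The least total number of neurons on a cube, when the activation function may be designed freely, is studied in \cite{CWW}. For the sine, Yarotsky \cite{Yar2} showed that the networks (1.1) of fixed width are not dense even in $C[0,1]$. The sinusoidal Kolmogorov--Arnold networks of \cite{Gle} accordingly use an unbounded number of sines.

By the theorems of Kolmogorov \cite{Kol} and Ostrand \cite{Ost}, a $d$-dimensional compact metric space carries $2d+1$ functions $v_j$ such that every continuous function has the form $\sum u_j\circ v_j$. For $d\geq2$, Sternfeld \cite{St} showed that fewer functions cannot give such a representation. The result closest to ours is \cite[Theorem 2.4]{Ism1}, which deduces from Ostrand's theorem that $2d+1$ neurons suffice if $\sigma$ is a \textit{superactivation function}. This means that the single neurons $\sigma(wt-\theta)$ are already dense in every $C[a,b]$.

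\textbf{Comparison with other results:} We show that oscillation of $\sigma$ is what bounded width requires. Theorem 2.1 gives the exact generic width $2d\kappa_1+\kappa_0$. For example, it equals $2d+1$ for every nonconstant continuous periodic function, it equals $4d+2$ for the monotone function $t+\sin^2t$, and it is infinite for ReLU. Theorem 2.2 keeps the arbitrary space and the arbitrary family with the $D$-property from \cite{Ism1}. After a small universal change of the features, it determines the width up to a constant factor.

For outputs in $\mathbb{R}^s$ and a superactivation function, the coordinatewise method gives $(2d+1)s$ neurons. Theorem 2.3 replaces this by $s+O(d\log(2+s/d))$, for a larger class of activation functions. The second term has the optimal order when $d\geq2$. Finally, Theorem 2.4 is an approximative superposition theorem with the sine as outer function. To our knowledge, these results are new even for $X=[0,1]^d$.

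The Baire category approach to superpositions is due to Hedberg \cite{Hed} and Kahane \cite{Kah}. The principle that at most $d$ features are unusable at any given point comes from \cite{Kol,Ost}. For vector outputs we use results on centrally symmetric polytopes from \cite{MS,LN}. The main new tools are Proposition 2.2, which replaces an arbitrarily irregular oscillation by an average of triangle waves, and the inequality in Proposition 2.5.

Our features are not explicit, and the weights are not bounded. The lower bounds allow a nowhere dense set of exceptional families. Exceptions do occur: on $[0,1]$, the identity feature and a superactivation function need only one neuron.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Throughout, $\sigma$ is continuous and $d\geq1$ is an integer. We write $|\cdot|$ for the maximum norm of a vector, $\|g\|=\sup|g|$, and $\|g\|_K=\sup_K|g|$. Approximation in $C(X,\mathbb{R}^s)$ is uniform on compact sets.

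A basic family with $m$ members is regarded as a map $f=(f_1,\dots,f_m)\in C(X,\mathbb{R}^m)$. These maps form a complete metric space $\mathcal{B}_m(X)$ with the distance $\min\{1,\|f-f'\|\}$. A property is \textit{generic} if it holds on a dense $G_\delta$ subset of $\mathcal{B}_m(X)$. We call $f$ \textit{$(r,s)$-universal} if the networks (1.2) with $r$ neurons, features $v_j\in\{f_1,\dots,f_m\}$ and coefficients $c_j\in\mathbb{R}^s$ are dense in $C(X,\mathbb{R}^s)$.

The inequality $\dim X\leq d$ means that every finite cover of $X$ by cozero sets has a finite refinement by cozero sets in which each point lies in at most $d+1$ members. For normal spaces this is the usual covering dimension. Our upper and lower bounds use, respectively, the following conditions.

\begin{itemize}
\item[$(U_d)$] $\dim X\leq d$ and $C(X)$ is separable.
\item[$(L_d)$] $X$ is a Tychonoff space containing a compact metrizable set of dimension at least $d$.
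\end{itemize}

Separability of $C(X)$ is necessary for a finite family to have the $D$-property. Both conditions hold for compact metric spaces of dimension $d$ and for second countable $d$-manifolds, including $\mathbb{R}^d$.

Let $\mathcal{N}_k$ be the set of univariate networks $c_0+\sum_{j=1}^kc_j\sigma(w_jt-\theta_j)$. Define $\kappa_0=\kappa_0(\sigma)$ as the least $k$ with the following property: for every $\delta\in(0,1)$, some $h\in\mathcal{N}_k$ takes both values $1$ and $-1$ on each closed subinterval of $[0,1]$ of length $\delta$. Define $\kappa_1=\kappa_1(\sigma)$ in the same way, with the extra requirement $|h|\leq2$ on $[0,1]$. If no such $k$ exists, the index is $\infty$. Thus $1\leq\kappa_0\leq\kappa_1\leq\infty$.

\bigskip

\textbf{Theorem 2.1.} \textit{Put $W=2d\kappa_1(\sigma)+\kappa_0(\sigma)$.}

\textit{(a) If $X$ satisfies $(U_d)$, $W<\infty$ and $m\geq2d+1$, then a generic $f\in\mathcal{B}_m(X)$ is $(W,1)$-universal.}

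\textit{(b) If $X$ satisfies $(L_d)$ and $r<W$, then for every $m$ the $(r,1)$-universal families are nowhere dense in $\mathcal{B}_m(X)$.}

\bigskip

\textbf{Remark.} If a nonconstant periodic function is a locally uniform limit of members of $\mathcal{N}_k$, then rescaling gives $\kappa_1\leq k$. Hence $W=2d+1$ for nonconstant periodic functions, for $(\sin t)/t$, for $t\cos t$, and for all superactivation functions.

A monotone $\sigma$ has $\kappa_0\geq2$, so $W\geq4d+2$. Equality holds for $\sigma(t)=t+\sin^2t$, because $\sigma(t+\pi/2)-\sigma(t)=\pi/2+\cos2t$.

The two indices can differ. Let $\sigma(t)=(e^t-1)\sin t$ for $t\geq0$ and $\sigma(t)=0$ for $t<0$. Clearly $\kappa_0=1$. On an interval with many turning points, the oscillation of $\sigma$ on the first tenth is negligible compared with its total oscillation, so $\kappa_1>1$. Since $\sigma(t+2\pi)-e^{2\pi}\sigma(t)=(e^{2\pi}-1)\sin t$ for $t\geq0$, we have $\kappa_1=2$ and $W=4d+1$.

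For ReLU, softplus and the logistic function, the number of sign changes of $h\in\mathcal{N}_k$ is bounded in terms of $k$, by the o-minimality of the real exponential field \cite{Wil}. For these functions $W=\infty$.

\bigskip

The proof of Theorem 2.1 rests on five propositions. For $h\in C(\mathbb{R})$ and $0<\delta\leq1$, put
\begin{equation*}
\alpha_\delta(h)=\max_J\min_{t\in J}h(t),\qquad \beta_\delta(h)=\min_J\max_{t\in J}h(t),\qquad \omega_\delta(h)=\beta_\delta(h)-\alpha_\delta(h),
\end{equation*}
where $J$ runs over the closed subintervals of $[0,1]$ of length $\delta$. The number $\omega_\delta(h)$ may be negative. It is nondecreasing in $\delta$ and does not exceed the oscillation of $h$ on any $J$. Also, $\omega_1(h)$ is the oscillation of $h$ on $[0,1]$.

A set $\mathcal{H}\subset C(\mathbb{R})$ is called \textit{oscillating} if, for all $R,\delta,\eta>0$, some $h\in\mathcal{H}$ satisfies $|h|\leq1+\eta$ on $[-R,R]$ and takes both values $\pm1$ on each closed subinterval of $[-R,R]$ of length $\delta$.

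\bigskip

\textbf{Proposition 2.1.} \textit{(a) If $k<\kappa_0$, there is $\delta>0$ such that $\omega_\delta\leq0$ on $\mathcal{N}_k$.}

\textit{(b) If $k<\kappa_1$ and $\eta>0$, there is $\delta>0$ such that $\omega_\delta\leq\eta\,\omega_1$ on $\mathcal{N}_k$.}

\textit{(c) If $\kappa_1<\infty$, then $\mathcal{N}_{\kappa_1}$ is oscillating.}

\bigskip

\textbf{Proof.} The set $\mathcal{N}_k$ is invariant under affine changes of the argument and of the value. If $\omega_\delta(h)>0$, let $\tilde h$ be obtained from $h$ by the affine change of value sending $\alpha_\delta(h),\beta_\delta(h)$ to $-1,1$. Then $\tilde h$ takes both values $\pm1$ on every $J$, which proves (a). Moreover,
\begin{equation*}
|\tilde h|\leq 2\omega_1(h)/\omega_\delta(h)-1\quad\text{on }[0,1]. \tag{2.1}
\end{equation*}

Suppose that, for some $\delta,\gamma\in(0,1)$,
\begin{equation*}
\omega_\delta\leq(1-\gamma)\omega_1\quad\text{on }\mathcal{N}_k. \tag{2.2}
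\end{equation*}
For $h\in\mathcal{N}_k$, one of the numbers $\max_{[0,1]}h-\beta_\delta(h)$ and $\alpha_\delta(h)-\min_{[0,1]}h$ is then at least $\gamma\omega_1(h)/2$. So the oscillation of $h$ on some $J$ is at most $(1-\gamma/2)\omega_1(h)$. Rescaling $J$ to $[0,1]$ and repeating, we obtain
\begin{equation*}
\omega_{\delta^j}\leq(1-\gamma/2)^j\omega_1\quad\text{on }\mathcal{N}_k,\qquad j=1,2,\dots \tag{2.3}
\end{equation*}

If $k<\kappa_1$, then (2.1) shows that (2.2) holds with $\gamma=1/3$ and some $\delta$. This gives (b). If $k=\kappa_1$, then for every $\delta$ some $h\in\mathcal{N}_k$ has $\omega_\delta(h)\geq2$ and $\omega_1(h)\leq4$. Thus (2.3), and hence (2.2), fails for all $\delta$ and $\gamma$. Now (2.1) and a rescaling give (c). $\square$

\bigskip

A member of an oscillating set may be nowhere monotone, so we cannot invert it continuously between its extreme values. The next proposition is a substitute for such an inverse. Put $\tau(b)=\operatorname{dist}(b,2\mathbb{Z})$ and $\Lambda=2\tau-1$. For each integer $l$, the triangle wave $\Lambda$ maps $[l,l+1]$ homeomorphically onto $[-1,1]$. We write $[t]_k$ for the point of $[-k,k]$ nearest to $t$.

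\bigskip

\textbf{Proposition 2.2.} \textit{Let $\mathcal{H}$ be oscillating, $n\in\mathbb{N}$, $R>0$ and $0<\eta<1$. There exist $h\in\mathcal{H}$ and continuous functions}
\begin{equation*}
B_k:\mathbb{R}\to\mathbb{R},\qquad \psi_k:\{(u,b)\in\mathbb{R}^2:|b-B_k(u)|\leq2\}\to\mathbb{R},\qquad k=1,\dots,n,
\end{equation*}
\textit{with the following property. If $|u_0|\leq R$, and if $|b_k-B_k(u_{k-1})|\leq2$ and $u_k=\psi_k(u_{k-1},b_k)$ for $k=1,\dots,n$, then}
\begin{equation*}
|u_n-u_0|<\eta,\qquad \Big|h(u_n)-\frac1n\sum_{k=1}^n\Lambda(b_k)\Big|\leq\frac5n. \tag{2.4}
\end{equation*}

\textbf{Proof.} By a \textit{$(k,\delta)$-zigzag} we mean a continuous function $Z:\mathbb{R}\to[0,k]$ with two properties. It takes integer values at the points of an increasing two-sided sequence tending to $\pm\infty$, and is linear between consecutive points. It takes both values $0$ and $k$ on every closed interval of length $\delta$.

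\textit{Step 1.} Let $Z$ be a $(k,\delta)$-zigzag with $k\geq1$. We construct a $(k-1,5\delta)$-zigzag $Z'$ and continuous functions $B,\psi$ such that, whenever $|b-B(u)|\leq2$,
\begin{equation*}
|\psi(u,b)-u|\leq4\delta,\qquad |Z(\psi(u,b))-Z'(u)-\tau(b)|\leq1/n. \tag{2.5}
\end{equation*}

Group the linear pieces of $Z$ into intervals $I_j=[t_j,t_{j+1}]$, $j\in\mathbb{Z}$, on which $Z$ is nonconstant, nondecreasing for even $j$ and nonincreasing for odd $j$. Each $I_j$ is shorter than $2\delta$. Indeed, if $Z$ were monotone on an interval of length $2\delta$, its value at the midpoint would be both $0$ and $k$. By mixing $Z$ with its chords, choose a continuous $\tilde Z$ that is strictly monotone on each $I_j$, agrees with $Z$ at the points $t_j$, and satisfies $\|\tilde Z-Z\|\leq1/n$.

Divide each $I_j$ into three equal closed parts, and let $V_j$ be the union of the two parts adjacent to $t_j$. Put $Z'=Z(t_j)-\tau(j)$ on $V_j$, and extend $Z'$ linearly over the middle thirds. The values $Z(t_j)-\tau(j)$ are integers in $[0,k-1]$. If $Z$ takes the value $0$ on $I_j$, then $Z'=0$ at the endpoint of $I_j$ with even index. If $Z$ takes the value $k$ on $I_j$, then $Z'=k-1$ at the endpoint with odd index. Hence $Z'$ is a $(k-1,5\delta)$-zigzag.

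Let $B$ increase linearly from $5j-5/2$ to $5j+5/2$ on $V_j$ and be constant on the middle thirds. Suppose $|b-B(u)|\leq2$ and $5j\leq b\leq5j+5$. Then $u\in V_j\cup I_j\cup V_{j+1}$, so
\begin{equation*}
\min_{I_j}Z\leq Z'(u)\leq\max_{I_j}Z-1.
\end{equation*}
We may therefore define
\begin{equation*}
\psi(u,b)=(\tilde Z|_{I_j})^{-1}\big(Z'(u)+\tau(b)\big).
\end{equation*}
If $b=5j$, then $u\in V_j$ and $\tau(b)=\tau(j)$, so the definitions using $I_{j-1}$ and $I_j$ both give $t_j$. Thus $\psi$ is well defined and continuous, and (2.5) holds.

\textit{Step 2.} Put $\delta=\eta/(2\cdot5^n)$ and $I=[-R-1,R+1]$. Choose $h\in\mathcal{H}$ that satisfies $|h|\leq1+1/n$ on $I$ and takes both values $\pm1$ on each closed subinterval of $I$ of length $\delta$. Define $\hat h=n(1+[h]_1)/2$ on $I$, and extend $\hat h$ to $\mathbb{R}$ by repeated reflection.

Take a uniform grid on whose cells $\hat h$ oscillates by less than $1/2$. Round the values of $\hat h$ at the nodes to nearest integers, and interpolate linearly. The resulting function $Z_n$ satisfies $\|Z_n-\hat h\|\leq1$ and equals $\hat h$ wherever $\hat h\in\{0,n\}$. So $Z_n$ is an $(n,2\delta)$-zigzag.

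For $k=n,\dots,1$, apply Step 1 to $Z_k$ to obtain $Z_{k-1}$, $B_k$ and $\psi_k$. Note that $Z_0=0$. Summing (2.5) gives
\begin{equation*}
|u_n-u_0|\leq8\delta\sum_{k=1}^n5^{n-k}<\eta,\qquad \Big|Z_n(u_n)-\sum_{k=1}^n\tau(b_k)\Big|\leq1.
\end{equation*}
In particular, $u_n\in I$ and $|\hat h(u_n)-\sum_k\tau(b_k)|\leq2$. Multiplying by $2/n$ and using $|h-[h]_1|\leq1/n$ on $I$, we obtain (2.4). $\square$

\bigskip

Following \cite{MS,LN}, we consider systems $c_1,\dots,c_m\in\mathbb{R}^s$ such that
\begin{equation*}
\sum_{i\in S}|\lambda\cdot c_i|<\sum_{i\notin S}|\lambda\cdot c_i|\qquad\text{whenever }\lambda\in\mathbb{R}^s\setminus\{0\},\ \#S\leq d. \tag{2.6}
\end{equation*}
We call them \textit{$d$-balanced}. In compressed sensing, (2.6) is known as the null space property.

\bigskip

\textbf{Proposition 2.3.} \textit{Let $P$ be a compact polyhedron of dimension at most $d$, let $\mathcal{H}$ be oscillating, and let $0<\eta<1$.}

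\textit{(a) For every $d$-balanced system $c_1,\dots,c_m\in\mathbb{R}^s$ there is $\gamma>0$, depending only on the system, with the following property. If $f\in C(P,\mathbb{R}^m)$, $g\in C(P,\mathbb{R}^s)$ and $\|g\|\leq\gamma$, then there exist $f'\in C(P,\mathbb{R}^m)$ and $h\in\mathcal{H}$ such that}
\begin{equation*}
\|f'-f\|\leq\eta,\qquad\Big\|g-\sum_{i=1}^mh(f_i')c_i\Big\|\leq\eta.
\end{equation*}
\textit{If $s=1$, $m=2d+1$ and all $c_i=1$, one can take $\gamma=1$.}

\textit{(b) Suppose $\kappa_0<\infty$. If $f=(f_0,\dots,f_{2d})\in C(P,\mathbb{R}^{2d+1})$ and $g\in C(P)$, then there exist $f'\in C(P,\mathbb{R}^{2d+1})$, $h_0\in\mathcal{N}_{\kappa_0}$, $h\in\mathcal{H}$ and $M>0$ such that}
\begin{equation*}
\|f'-f\|\leq2\eta,\qquad\Big\|g-h_0(f_0')-M\sum_{i=1}^{2d}h(f_i')\Big\|\leq2\eta.
\end{equation*}

\textbf{Proof.} For $a\in\mathbb{R}^m$ put $S(a)=\{i:a_i\in\mathbb{Z}\}$. We use two facts about a compact polyhedron $Q$ of dimension at most $d$.

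\textit{Fact 1.} Let $Q'\subset Q$ be a subpolyhedron of dimension at most $d-1$. Every continuous map $Q\to\mathbb{R}^m$ is within distance $1$ of a continuous map $a$ with $\#S(a(x))\leq d$ on $Q$ and $\#S(a(x))\leq d-1$ on $Q'$.

To see this, take a close piecewise linear approximation. The projection of the image of $Q$ to any $d+1$ coordinates has measure zero, as does the projection of the image of $Q'$ to any $d$ coordinates. After almost every translation, these projections miss the integer lattices.

\textit{Fact 2.} Let $a:Q\to\mathbb{R}^m$ and $v:Q\to\mathbb{R}^s$ be continuous, and let $c_1,\dots,c_m\in\mathbb{R}^s$. Suppose that near each $x_0\in Q$ there is a continuous map $z$ into $[-1,1]^m$ satisfying
\begin{equation*}
\sum_iz_i(x)c_i=v(x),\qquad z_i(x)=\xi_i:=\Lambda(a_i(x_0))\quad\text{for }i\in S:=S(a(x_0)). \tag{2.7}
\end{equation*}
Then there is a continuous $b:Q\to\mathbb{R}^m$ with $\|b-a\|\leq1$ and $\sum_i\Lambda(b_i)c_i=v$.

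Indeed, shrink the neighborhood of $x_0$ so that $a_i(x)\in\mathbb{Z}$ implies $a_i(x)=a_i(x_0)$ there. A partition of unity gives a continuous $z:Q\to[-1,1]^m$ such that $\sum_iz_ic_i=v$, and $z_i(x)=\Lambda(a_i(x))$ whenever $a_i(x)\in\mathbb{Z}$. On the closed set $\{l\leq a_i\leq l+1\}$, $l\in\mathbb{Z}$, let $b_i$ be the point of $[l,l+1]$ with $\Lambda(b_i)=z_i$. Where $a_i=l$, both definitions give $b_i=l$. Hence $b$ is continuous.

When $s=1$ and all $c_i=1$, we can solve (2.7) by
\begin{equation*}
z_i=\frac{v-\sum_{j\in S}\xi_j}{m-\#S}\quad(i\notin S),\qquad\text{provided that }|v|+2\#S\leq m\text{ near }x_0. \tag{2.8}
\end{equation*}

\textit{Proof of (a).} Let $\#S\leq d$ and $\xi_i=\pm1$ for $i\in S$. The right side of (2.6) is the support function of the set $\sum_{i\notin S}[-c_i,c_i]$. Hence $-\sum_{i\in S}\xi_ic_i$ lies in the interior of this set. It follows that the vectors $c_i$, $i\notin S$, span $\mathbb{R}^s$, and that for $v=0$ the system (2.7) has a solution with $|z_i|<1$ for $i\notin S$. Adding a linear right inverse, we obtain a solution in $[-1,1]^m$ that depends continuously on $v$ for $|v|\leq\gamma$. There are finitely many pairs $(S,\xi)$, so one $\gamma>0$ serves them all. In the stated special case, (2.8) allows $\gamma=1$.

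Choose $n$ with $5\sum_i|c_i|/n\leq\eta$, and apply Proposition 2.2 with $R>\|f\|$. The functions $B_k,\psi_k$ will act coordinatewise. Put $u_0=f$. Given $u_{k-1}$, Facts 1 and 2 provide a continuous $b_k:P\to\mathbb{R}^m$ with
\begin{equation*}
\|b_k-B_k(u_{k-1})\|\leq2,\qquad\sum_i\Lambda(b_{k,i})c_i=g.
\end{equation*}
Put $u_k=\psi_k(u_{k-1},b_k)$. By (2.4), the map $f'=u_n$ has the required properties.

\textit{Proof of (b).} With $m=2d$, formula (2.8) requires $v=0$ near the points where $\#S=d$. We use $f_0$ to make the residual vanish on the cores of the $d$-simplices. The rest of $P$ can be pushed into dimension $d-1$, where such points can be avoided.

Triangulate $P$ so that $g$ and all $f_i$ oscillate by at most $\eta$ on each simplex. Let $P'$ be the $(d-1)$-skeleton. For a $d$-simplex $\Delta$ with barycenter $x_\Delta$, let $\Delta^*$ be its image under the homothety with center $x_\Delta$ and ratio $1/2$. Define $\pi:P\to P$ as the identity on $P'$, and on $\Delta$ by
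\begin{equation*}
\pi\big(x_\Delta+t(y-x_\Delta)\big)=x_\Delta+\min\{2t,1\}(y-x_\Delta),\qquad y\in\partial\Delta,\ 0\leq t\leq1.
\end{equation*}
This continuous map sends every simplex into itself, and sends $P\setminus\bigcup\Delta^*$ into $P'$.

Put $R=\|f\|+1$. After rescaling, the definition of $\kappa_0$ gives $h_0\in\mathcal{N}_{\kappa_0}$ that takes every value in $[-\|g\|,\|g\|]$ on each closed subinterval of $[-R,R]$ of length $\eta$. Choose $t_\Delta$ within $\eta$ of $f_0(x_\Delta)$ with $h_0(t_\Delta)=g(x_\Delta)$. The sets $\Delta^*$ are closed and disjoint. By Tietze's theorem there are continuous functions $f_0',g'$, equal on each $\Delta^*$ to $t_\Delta$ and $g(x_\Delta)$ respectively, such that $\|f_0'-f_0\|\leq2\eta$ and $\|g'-g\|\leq\eta$. The residual $G=g'-h_0(f_0')$ vanishes on every $\Delta^*$.

Choose $M>\|G\|$, then choose $n$ with $10dM/n\leq\eta$, and apply Proposition 2.2. Consider the polyhedra
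\begin{equation*}
Q_k=(P\times\{0\})\cup(P'\times[-k,k]),\qquad k=0,\dots,n.
\end{equation*}
They have dimension at most $d$, and $\pi_k(x,t)=(x,[t]_{k-1})$ retracts $Q_k$ onto $Q_{k-1}$. We construct continuous maps $u_k:Q_k\to\mathbb{R}^{2d}$, starting with $u_0(x,0)=(f_1(x),\dots,f_{2d}(x))$.

Given $u_{k-1}$, apply Fact 1 to $B_k(u_{k-1})$, with $Q=Q_{k-1}$ and $Q'=P'\times\{\pm(k-1)\}$. Let $a$ be the resulting map, and put $v_k(x,t)=t-[t]_{k-1}$ on $Q_k$. Then $|v_k|\leq1$. On the closed set $P'\times\{t:k-1\leq|t|\leq k\}$ we have $\#S(a\circ\pi_k)\leq d-1$. Outside this set, $v_k=0$ and $\#S(a\circ\pi_k)\leq d$. So (2.8) applies near every point of $Q_k$. Fact 2 gives a continuous $b_k:Q_k\to\mathbb{R}^{2d}$ with
\begin{equation*}
\|b_k-B_k(u_{k-1}\circ\pi_k)\|\leq2,\qquad\sum_{i=1}^{2d}\Lambda(b_{k,i})=v_k.
\end{equation*}
Put $u_k=\psi_k(u_{k-1}\circ\pi_k,b_k)$.

For $(x,t)\in Q_n$, apply (2.4) to each coordinate of the vectors $u_k(x,[t]_k)$ and $b_k(x,[t]_k)$. Since $\sum_kv_k(x,[t]_k)=\sum_k([t]_k-[t]_{k-1})=t$, we obtain
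\begin{equation*}
|u_n(x,t)-u_0(x,0)|<\eta,\qquad\Big|\sum_{i=1}^{2d}h(u_{n,i}(x,t))-\frac tn\Big|\leq\frac{10d}{n}.
\end{equation*}
Finally, set
\begin{equation*}
(f_1',\dots,f_{2d}')(x)=u_n\big(\pi(x),\,nG(x)/M\big).
\end{equation*}
The argument belongs to $Q_n$, because $G(x)\neq0$ implies $\pi(x)\in P'$. We have $\|f'-f\|\leq2\eta$ and $\|G-M\sum_{i=1}^{2d}h(f_i')\|\leq\eta$, which proves (b). $\square$

\bigskip

We now pass from polyhedra to topological spaces, and from one target to all targets.

\bigskip

\textbf{Proposition 2.4.} \textit{Let $\mathcal{F}\subset C(\mathbb{R}^m,\mathbb{R}^s)$ and $L>0$. Suppose that, for every compact polyhedron $P$ of dimension at most $d$, every $f\in C(P,\mathbb{R}^m)$, every $g\in C(P,\mathbb{R}^s)$ with $\|g\|\leq L$ and every $\eta>0$, there are $f'\in C(P,\mathbb{R}^m)$ and $\Phi\in\mathcal{F}$ with $\|f'-f\|\leq\eta$ and $\|g-\Phi\circ f'\|\leq\eta$. If $X$ satisfies $(U_d)$, then for a generic $f\in\mathcal{B}_m(X)$ the closure of $\{\Phi\circ f:\Phi\in\mathcal{F}\}$ contains every $g\in C(X,\mathbb{R}^s)$ with $\|g\|\leq L$.}

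\bigskip

\textbf{Proof.} The classes $\mathcal{C}=\{f:\|f-f^0\|<\infty\}$ partition $\mathcal{B}_m(X)$ into open and closed sets, so it suffices to treat one of them. Put $X_R=\{x:|f^0(x)|\leq R\}$. Every compact set lies in some $X_R$. For $\|g\|\leq L$ and $\varepsilon>0$, let
\begin{equation*}
O(g,R,\varepsilon)=\{f\in\mathcal{C}:\|g-\Phi\circ f\|_{X_R}<\varepsilon\text{ for some }\Phi\in\mathcal{F}\}.
\end{equation*}
This set is open, since each $f\in\mathcal{C}$ is bounded on $X_R$ and each $\Phi$ is uniformly continuous on bounded sets.

To prove that it is dense, take $f\in\mathcal{C}$ and $0<\eta<\varepsilon/2$. Truncate $f$ to a bounded continuous map $\bar f$ that equals $f$ on $X_R$. The bounded map $(\bar f,g)$ oscillates by at most $\eta$ on the members of some finite cover by cozero sets. Refine this cover to one by nonempty sets $\{a_l>0\}$, where the $a_l\geq0$ are continuous, $\sum_la_l=1$, and at most $d+1$ of them are positive at any point. Then $\chi=(a_l)_l$ maps $X$ into the $d$-skeleton $P$ of a simplex.

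Choose $x_l$ with $a_l(x_l)>0$, and let $(\tilde f,\tilde g)$ be the affine map on $P$ that takes the $l$-th vertex to $(\bar f(x_l),g(x_l))$. Then $\|\tilde g\|\leq L$, $\|\bar f-\tilde f\circ\chi\|\leq\eta$ and $\|g-\tilde g\circ\chi\|\leq\eta$. Apply the hypothesis to $\tilde f,\tilde g$ to obtain $f'$ and $\Phi$. The map $f-\bar f+f'\circ\chi$ is within $2\eta$ of $f$ and belongs to $O(g,R,\varepsilon)$.

Truncating the members of a countable dense subset of $C(X,\mathbb{R}^s)$ gives a countable dense subset of $\{g:\|g\|\leq L\}$. Intersect the sets $O(g,R,1/j)$ over these $g$ and over $R,j\in\mathbb{N}$. Baire's theorem completes the proof. $\square$

\bigskip

All our lower bounds for generic families come from the following inequality.

\bigskip

\textbf{Proposition 2.5.} \textit{Let $X$ satisfy $(L_d)$, and let $m,s\in\mathbb{N}$ and $0<\delta<1$. Every nonempty open subset of $\mathcal{B}_m(X)$ contains a nonempty open set $U$ for which there are a compact set $K\subset X$, a map $g\in C(X,\mathbb{R}^s)$ and affine functions $\ell_1,\dots,\ell_m$ on $\mathbb{R}$ with the following property. If $f\in U$, $F_i\in C(\mathbb{R},\mathbb{R}^s)$ and $\|g-\sum_iF_i\circ f_i\|_K<1/s$, then for every $\lambda\neq0$ the functions $h_i=\lambda\cdot(F_i\circ\ell_i)$ satisfy}
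\begin{equation*}
\sum_{i\in S}\omega_1(h_i)<\sum_{i\notin S}\omega_\delta(h_i)\qquad\text{whenever }\#S\leq d. \tag{2.9}
\end{equation*}

\textbf{Proof.} We use two classical theorems on a compact metrizable space $Y$ with $\dim Y\geq d$. First, $Y$ is not a countable union of closed sets of dimension at most $d-1$ \cite[Theorem 1.5.3]{Eng}. Second, $Y$ has $d$ pairs $(A_l^-,A_l^+)$ of disjoint closed sets such that any $d$ closed sets, the $l$-th of which separates $A_l^-$ from $A_l^+$, have a common point \cite[Theorem 1.7.9]{Eng}.

Take such a set $Y\subset X$. Infinitely many points of $Y$ have the property that all their closed neighborhoods in $Y$ have dimension at least $d$. Otherwise these finitely many points, together with countably many closed neighborhoods of the others, would contradict the first theorem. Let $y_0$ be an accumulation point of such points. Every neighborhood of $y_0$ contains arbitrarily many disjoint compact subsets of $Y$ of dimension at least $d$.

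Let the given open set contain the ball of radius $4\rho<1$ about $f^0$. Put $\ell_i(t)=f_i^0(y_0)+\rho t$, and let $\Gamma$ be the set of multiples of $\delta/2$ in $[0,1]$. Consider all triples $(e,S,z)$, where $e$ is a standard basis vector of $\mathbb{R}^s$ or its negative, $S\subset\{1,\dots,m\}$ has at most $d$ elements, and $z\in\Gamma^m$. Choose disjoint compact sets $Y_{e,S,z}\subset Y$ of dimension at least $d$ on which $|f^0-f^0(y_0)|<\rho$. Let $K$ be their union.

On $Y_{e,S,z}$ put $g=e$, and define $\varphi_i$ as follows. For $i\notin S$, put $\varphi_i=z_i$. To the indices $i\in S$ assign distinct pairs $(A_l^-,A_l^+)$ given by the second theorem for $Y_{e,S,z}$. Let $\varphi_i$ be a continuous function into $[-1,2]$ that equals $-1$ on $A_l^-$ and $2$ on $A_l^+$.

The functions $f_i^*=\ell_i\circ\varphi_i$ satisfy $\|f^*-f^0\|_K\leq3\rho$. Continuous functions on a compact subset of a Tychonoff space extend with the same bound. So we may extend $g$ and $f^*$ to $X$, with $\|f^*-f^0\|\leq3\rho$. Let $U$ be the open ball of radius $\rho\delta/4$ about $f^*$.

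Let $f$ and $F_i$ be as in the statement. Put $N=\sum_iF_i\circ f_i$ and $t_i=\ell_i^{-1}\circ f_i$. Then $\lambda\cdot N=\sum_ih_i\circ t_i$, and $|t_i-\varphi_i|<\delta/4$ on $K$. We may assume that $|\lambda|=1$, and choose $e$ with $\lambda\cdot e=1$. Then $\lambda\cdot N>0$ on every $Y_{e,S,z}$, and $\lambda\cdot N<0$ on every $Y_{-e,S,z}$.

Fix $S$. For $i\notin S$, take an interval $J_i\subset[0,1]$ of length $\delta$ on which $h_i\leq\beta_\delta(h_i)$, and choose $z_i\in\Gamma$ in its middle half. Then $t_i\in J_i$ throughout $Y_{e,S,z}$. For $i\in S$, let $a_i$ be a minimum point of $h_i$ on $[0,1]$. The set $\{t_i=a_i\}$ separates the pair assigned to $i$. So some point of $Y_{e,S,z}$ satisfies $t_i=a_i$ for all $i\in S$. Evaluating $\lambda\cdot N$ there gives
\begin{equation*}
0<\sum_{i\in S}\min_{[0,1]}h_i+\sum_{i\notin S}\beta_\delta(h_i).
\end{equation*}
The same argument with $-e$, maximum points, and intervals on which $h_i\geq\alpha_\delta(h_i)$ gives
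\begin{equation*}
0>\sum_{i\in S}\max_{[0,1]}h_i+\sum_{i\notin S}\alpha_\delta(h_i).
\end{equation*}
Subtracting, we obtain (2.9). $\square$

\bigskip

\textbf{Proof of Theorem 2.1.} (a) By Proposition 2.1(c), we may use $\mathcal{H}=\mathcal{N}_{\kappa_1}$ in Proposition 2.3(b). The function $h_0(t_0)+M\sum_{i=1}^{2d}h(t_i)$ is then a network with $W$ neurons. Such networks, which ignore any further coordinates, satisfy the hypothesis of Proposition 2.4 for every $L\in\mathbb{N}$. Intersect the resulting generic sets. Bounded functions are dense in $C(X)$, so every family in the intersection is $(W,1)$-universal.

(b) By Proposition 2.1, choose $\delta\in(0,1)$ such that, for all $k\leq r$ and $h\in\mathcal{N}_k$,
\begin{equation*}
\omega_\delta(h)\leq0\quad\text{if }k<\kappa_0,\qquad\omega_\delta(h)\leq\frac{\omega_1(h)}{2m+1}\quad\text{if }k<\kappa_1. \tag{2.10}
\end{equation*}
It suffices to show that a set $U$ from Proposition 2.5, with $s=1$, contains no $(r,1)$-universal family. Suppose it contains one. Approximate $g$ on $K$, and group the neurons according to the features they read. We obtain functions $h_i\in\mathcal{N}_{k_i}$, with $\sum_ik_i\leq r$, that satisfy (2.9).

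Let $T\subset\{1,\dots,m\}$ have at most $2d$ elements. Split it into two sets with at most $d$ elements each, and add the two inequalities (2.9). This gives
\begin{equation*}
\sum_{i\in T}\big(\omega_1(h_i)-\omega_\delta(h_i)\big)<2\sum_{i\notin T}\omega_\delta(h_i), \tag{2.11}
\end{equation*}
where every term on the left is nonnegative. Put $T_0=\{i:k_i\geq\kappa_0\}$ and $T_1=\{i:k_i\geq\kappa_1\}$, so that $T_1\subset T_0$.

If $\#T_0\leq2d$, then (2.11) with $T=T_0$ contradicts (2.10). Hence $\#T_0\geq2d+1$.

Suppose that $\#T_1\leq2d-1$. Choose $j\notin T_1$ for which $M=\omega_1(h_j)$ is largest. For $T=T_1\cup\{j\}$, the inequalities (2.10) and (2.11) give
\begin{equation*}
\frac{2m}{2m+1}M<\frac{2(m-1)}{2m+1}M,
\end{equation*}
which is impossible. Hence $\#T_1\geq2d$. It follows that $r\geq\sum_ik_i\geq2d\kappa_1+\kappa_0$, a contradiction. $\square$

\bigskip

We return to the setting of \cite[Theorem 2.1]{Ism1}, where the space is arbitrary and the basic family is prescribed.

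\bigskip

\textbf{Theorem 2.2.} \textit{Assume $\kappa_1(\sigma)<\infty$ and $\rho>0$. There are $\varphi_1,\varphi_2,\varphi_3\in C(\mathbb{R})$, with $\sup_t|\varphi_j(t)-t|<\rho$, that have the following property. Let $X$ be any topological space, and let $\mathcal{A}(X)$ have the $D$-property. Given $g\in C(X)$, a compact set $K\subset X$ and $\varepsilon>0$, let $n\geq1$ be the least integer such that}
\begin{equation*}
\Big\|g-\sum_{i=1}^nu_i\circ v_i\Big\|_K<\varepsilon\quad\text{for some }u_i\in C(\mathbb{R}),\ v_i\in\mathcal{A}(X). \tag{2.12}
\end{equation*}
\textit{Let $r\geq1$ be the least width of a network $N$ with features $\varphi_j\circ v$, $v\in\mathcal{A}(X)$, such that $\|g-N\|_K<\varepsilon$. Then}
\begin{equation*}
n\leq r\leq(2\kappa_1+\kappa_0)\,n.
\end{equation*}
\textit{In particular, if $\mathcal{A}(X)$ is finite, then $(2\kappa_1+\kappa_0)\,\#\mathcal{A}(X)$ neurons suffice for all $g$, $K$ and $\varepsilon$.}

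\bigskip

\textbf{Proof.} Theorem 2.1(a) for the real line gives a $(2\kappa_1+\kappa_0,1)$-universal triple $(\varphi_1,\varphi_2,\varphi_3)$ within $\rho$ of the map $t\mapsto(t,t,t)$. Use it to approximate each $u_i$ on the compact set $v_i(K)$, so closely that (2.12) remains true. This proves the upper bound. Conversely, a network of width $r$ with these features is a sum of $r$ terms $u\circ v$, so $n\leq r$. For the last assertion, merge the terms of (2.12) that have the same $v_i$. $\square$

\bigskip

\textbf{Remark.} The change of features cannot be omitted. For $X=[0,1]$, the identity feature and $\sigma=\sin$, no fixed width gives density \cite[Section 4]{Yar2}.

\bigskip

Next we consider vector outputs. Let $\nu(d,s)$ be the least size of a $d$-balanced system in $\mathbb{R}^s$. By \cite[Lemma 3.1]{LN}, it is the least $m$ for which there is a $d$-neighborly centrally symmetric polytope of dimension $m-s$ with $2m$ vertices. For example, $\nu(d,1)=2d+1$ and $\nu(1,s)=s+2$.

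Linial and Novik \cite[Theorem 1.1, Lemmas 3.1 and 4.1]{LN} proved the following, with absolute constants $C_1,C_2>0$ and $q=m-s\geq1$. A $d$-balanced system of $m$ vectors in $\mathbb{R}^s$ exists if
\begin{equation*}
d<\frac{C_1q}{1+\log(m/q)},\qquad\text{and only if}\qquad d\leq1+\frac{C_2q}{1+\log(m/q)}. \tag{2.13}
\end{equation*}

\bigskip

\textbf{Theorem 2.3.} \textit{There are absolute constants $C,C'>0$ such that the following holds for all $s\geq1$.}

\textit{(a) If $X$ satisfies $(U_d)$, $\kappa_1(\sigma)=1$ and $r=\nu(d,s)$, then for a generic $f\in\mathcal{B}_r(X)$ the networks}
\begin{equation*}
c_0+\sum_{i=1}^rc_i\,\sigma(wf_i(x)-\theta),\qquad c_i\in\mathbb{R}^s,\ w,\theta\in\mathbb{R}, \tag{2.14}
\end{equation*}
\textit{are dense in $C(X,\mathbb{R}^s)$. Moreover, $\nu(d,s)\leq s+Cd\log(2+s/d)$.}

\textit{(b) Let $X$ satisfy $(L_d)$, and let $\sigma$ and $m$ be arbitrary. For $f$ outside a nowhere dense subset of $\mathcal{B}_m(X)$, networks with fewer than $\nu(d,s)$ neurons, all reading different features, are not dense in $C(X,\mathbb{R}^s)$. If $d\geq2$ and such an $f$ is $(r,s)$-universal, so that features may be shared, then $r\geq s+C'd\log(2+s/d)$.}

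\bigskip

\textbf{Proof.} (a) Apply Proposition 2.3(a), with $\mathcal{H}=\mathcal{N}_1$, to a small multiple of the target. Then apply Proposition 2.4 for all $L\in\mathbb{N}$. For the estimate, note that if $q\geq d$ and $m=s+q$, then $1+\log(m/q)\leq3\log(2+s/d)$. So the first condition in (2.13) holds once $q$ is a sufficiently large constant multiple of $d\log(2+s/d)$.

(b) The union of the sets $U$ from Proposition 2.5, with $\delta=1/2$, is open and dense. Let $f$ belong to one of them, and let a network of width $r$ approximate the corresponding $g$ within $1/s$ on $K$. Write the network as $\sum_iF_i\circ f_i$, where $F_i$ has $k_i$ neurons. By (2.9), the seminorms $p_i(\lambda)=\omega_1(\lambda\cdot(F_i\circ\ell_i))$ satisfy
\begin{equation*}
\sum_{i\in S}p_i(\lambda)<\sum_{i\notin S}p_i(\lambda)\qquad\text{whenever }\lambda\neq0,\ \#S\leq d. \tag{2.15}
\end{equation*}
Discard the indices with $p_i=0$, and let $n$ indices remain. Then $2d+1\leq n\leq r$. If all $k_i\leq1$, then $p_i(\lambda)=|\lambda\cdot c_i'|$ for some vectors $c_i'$. These vectors are $d$-balanced, so $r\geq\nu(d,s)$.

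Now let the $k_i$ be arbitrary and $d\geq2$. The second condition in (2.13) gives $\log(m/q)\leq2C_2q/d$. Since $\log(q/d)\leq q/d$, every $d$-balanced system of $n$ vectors in $\mathbb{R}^{s'}$ satisfies
\begin{equation*}
n-s'\geq c\,d\log(n/d),\qquad c=1/(2C_2+1). \tag{2.16}
\end{equation*}
This inequality also holds trivially for $s'=0$.

The normed space $E_i=\mathbb{R}^s/\ker p_i$ has dimension at most $k_i$. Hence $E=\bigoplus_iE_i$ has dimension $r'\leq r$. By (2.15), the diagonal map $\mathbb{R}^s\to E$ is injective. Its image $V$ has codimension $q'=r'-s$.

Again by (2.15), $V$ meets the sum of the $d$ largest spaces $E_i$ only at zero. Thus $q'\geq dr'/n$. Next, choose a unit vector $e_i$ in each $E_i$. The space $V\cap\operatorname{span}\{e_i\}$ has dimension $s'\geq n-q'$, and its $n$ coordinate functionals are $d$-balanced. So (2.16) gives $q'\geq c\,d\log(n/d)$. Adding the two estimates and using $r'\geq\max\{s,2d\}$, we find
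\begin{equation*}
2(r-s)\geq c\,d\Big(\frac{r'}{n}+\log\frac nd\Big)\geq c\,d\Big(1+\log\frac{r'}d\Big)\geq c\,d\log\Big(2+\frac sd\Big).\qquad\square
\end{equation*}

\bigskip

Since $\nu(d,s)/s\to1$ as $s\to\infty$, we also obtain an asymptotically exact width for infinite-dimensional outputs.

\bigskip

\textbf{Corollary 2.1.} \textit{If $X$ satisfies $(U_d)$ and $\kappa_1(\sigma)=1$, there is a sequence $f_1,f_2,\ldots\in C(X)$ with the following property. Let $E$ be a locally convex space, $p$ a continuous seminorm on $E$, $g\in C(X,E)$, $K\subset X$ compact and $\varepsilon>0$. Let $s\geq1$ be the least integer such that some affine subspace $V\subset E$ of dimension at most $s$ has $p$-distance less than $\varepsilon$ from every point of $g(K)$. Then some network $N$ of the form (2.14), with $c_i\in E$ and $r=\nu(d,s)$, satisfies $p(g-N)<\varepsilon$ on $K$. No network of width $1\leq r<s$ does so.}

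\bigskip

\textbf{Proof.} By Baire's theorem in $\mathcal{B}_1(X)^{\mathbb{N}}$, there is a sequence whose initial segments satisfy Theorem 2.3(a) for all $s$. The number $s$ in the statement is finite because $g(K)$ is compact. Choose finitely many $y_l\in V$ whose open $p$-balls of radius $\varepsilon$ cover $g(K)$. Put $a_l=\max\{0,\varepsilon-p(g-y_l)\}$ and $a=\min_K\sum_la_l>0$. The continuous map
\begin{equation*}
\tilde g=y_1+\frac{\sum_la_l\,(y_l-y_1)}{\max\{a,\sum_la_l\}}
\end{equation*}
takes $X$ into $V$ and satisfies $p(g-\tilde g)<\varepsilon$ on $K$. It remains to approximate $\tilde g$ by Theorem 2.3(a). Conversely, the values of a network of width $r$ lie in an affine subspace of dimension at most $r$. $\square$

\bigskip

We close with the application to Kolmogorov's superposition theorem.

\bigskip

\textbf{Theorem 2.4.} \textit{Let $X$ be a compact metric space of dimension at most $d$. Let $\sigma$ be a continuous periodic function with maximum $1$ and minimum $-1$, for example $\sigma=\sin$. A generic family $(f_1,\dots,f_{2d+1})\in\mathcal{B}_{2d+1}(X)$ has the following property. For every continuous $g:X\to[-1,1]$ and every $\varepsilon>0$ there is a positive integer $N$ such that}
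\begin{equation*}
\Big|g(x)-\sum_{i=1}^{2d+1}\sigma\big(Nf_i(x)\big)\Big|<\varepsilon\qquad\text{\textit{for all} }x\in X.
\end{equation*}

\textbf{Proof.} The functions $t\mapsto\sigma(Nt)$, $N\in\mathbb{N}$, form an oscillating set. Apply Proposition 2.3(a) with $m=2d+1$, all $c_i=1$ and $\gamma=1$. Then apply Proposition 2.4 with $L=1$. $\square$

\bigskip

For an arbitrary $g\in C(X)$, one multiplies the sum by $\|g\|$. Thus the sine achieves the same number of terms as the superactivation functions of \cite[Theorem 2.4]{Ism1}.

In that theorem, the inner functions on a product of spaces are sums of functions of the individual factors. For the sine this additive form must be given up. Indeed, if $f_i(x,y)=a_i(x)+b_i(y)$, the addition formula shows that a sine network $G$ of width $r$ gives matrices $(G(x_j,y_k))$ of rank at most $2r+1$. This bound passes to limits, so such networks are not dense when both factors are infinite.

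\end{document}
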